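\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\ga{\gamma}
\def\ep{\varepsilon}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pc{{\mathcal P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title{Suboptimality and Entropy in Regularized Optimal Transport:\\ Short Proofs of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three main theorems of Malamut and Sylvestre on the behaviour of entropic optimal plans $\ga_\ep$ as $\ep\to0$. For the quadratic cost, we show that the suboptimality $(c,\ga_\ep)-(c,\ga_0)$ equals $d\ep/2+o(\ep)$ and we expand the entropy of $\ga_\ep$ up to $o(1)$. The argument uses neither the dynamic formulation nor a known expansion of the optimal value. It requires only finite entropy and finite second moments, in place of finite Fisher information and compact support. We then derive from one resampling inequality that the suboptimality has order $\ep$ and that $W_2(\ga_\ep,\ga_0)$ has order at least $\sqrt\ep$, with uniform constants. This inequality covers both the quadratic cost and infinitesimally twisted costs with compactly supported marginals.
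\end{abstract}

\tableofcontents

\section*{Nomenclature}
\begin{tabular}{ll}
$\Pc_2(\R^n)$, $W_2$ & probabilities with finite second moment, and their Wasserstein distance\\
$\Pi$ & couplings of $\mu_0$ and $\mu_1$\\
$H(\nu)$, $H(\nu\mid\nu')$ & the entropy $\int\nu\ln\nu$, and the relative entropy\\
$H_m$ & $\frac12(H(\mu_0)+H(\mu_1))$\\
$(c,\ga)$, $\Delta(\ga)$ & the cost $\int c\,d\ga$, and the suboptimality $(c,\ga)-OT_0$\\
$\chi$ & cross-difference of the cost, see \eqref{eq:cross}
\end{tabular}

\section{Introduction}

Let $\mu_0,\mu_1\in\Pc_2(\R^d)$ have finite entropy. For a cost $c$ and $\ep>0$, we consider the problem
\begin{equation}\label{eq:EOT}
OT_\ep:=\min_{\ga\in\Pi}\ (c,\ga)+\ep H(\ga),\tag{$\ep$EOT}
\end{equation}
where $H$ is the entropy with respect to the Lebesgue measure. We write $\ga_\ep$ for its minimizer, $OT_0$ for the unregularized transport cost and $\ga_0$ for any plan that attains $OT_0$. The quantities of interest are the suboptimality $(c,\ga_\ep)-OT_0$, the entropy $H(\ga_\ep)$ and the distance $W_2(\ga_\ep,\ga_0)$.

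Most work on the limit $\ep\to0$ concerns the value $OT_\ep$. Its leading correction $-\frac d2\ep\ln\ep$ was obtained under weak assumptions in \cite{CPT,EN}, and an elementary upper bound was recently given in \cite{PPT}. For the quadratic cost the next term is known:
\begin{equation}\label{eq:value}
OT_\ep=OT_0-\frac d2\ep\ln(2\pi\ep)+\ep H_m+o(\ep).
\end{equation}
Under various hypotheses, this has been proved through the dynamic formulation \cite{EMR,CT}, or by fitting a Gaussian profile around a regular optimal map and then repairing the marginals \cite{Pal,CGN}. In \cite{CGN} the marginals may have unbounded support, but the Brenier potential is $\mathcal C^2$ with Hessian bounded above and below. An expansion for non-degenerate costs with a regular contact set is proved in \cite{NPPT}.

Malamut and Sylvestre \cite{MS} determined the behaviour of the two terms of \eqref{eq:EOT} separately. Their exact asymptotics take \eqref{eq:value} from \cite{EMR} and combine it with the entropic Benamou--Brenier formula and the smoothness of $\ep\mapsto OT_\ep$. Their rates take the upper bound on $OT_\ep$ from \cite{EN}, which rests on quantization theory. They combine it with entropy bounds that are proved three times: for the quadratic cost, for the duality gap of a twisted cost, and for the Wasserstein distance in the twisted case.

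Our purpose is to prove all their main theorems directly. None of the inputs just listed is used, and \eqref{eq:value} is proved along the way. The exact asymptotics come from a change of variables and an explicit Markov chain. The three entropy bounds and the upper bound on $OT_\ep$ all come from Lemma \ref{lem:resampling}, which involves no Kantorovich potential.

\subsection{Main results}

The marginals have finite entropy in all three statements. The first one contains \cite[Theorem 2.3]{MS}, where the marginals are assumed to have compact support and finite Fisher information (and hence finite entropy, by the logarithmic Sobolev inequality).

\begin{theorem*}[Theorem \ref{thm:exact}]
Let $c(x,y)=\frac12|x-y|^2$ and $\mu_0,\mu_1\in\Pc_2(\R^d)$. Then \eqref{eq:value} holds, and
\[
H(\ga_\ep)=-\frac d2\ln(2\pi\ep)+H_m-\frac d2+o(1),\qquad (c,\ga_\ep)=OT_0+\frac d2\ep+o(\ep).
\]
\end{theorem*}

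The second contains \cite[Theorems 3.7 and 3.9]{MS}, where moments of order $2+\delta$ are assumed.

\begin{theorem*}[Theorem \ref{thm:quadratic}]
Let $c(x,y)=\frac12|x-y|^2$ and $\mu_0,\mu_1\in\Pc_2(\R^d)$. There is $C>0$, depending only on $d$ and on upper bounds for the second moments and the entropies of the marginals, such that for $0<\ep\le1$
\begin{equation}\label{eq:rates}
\frac\ep C\le(c,\ga_\ep)-OT_0\le C\ep,\qquad \Big|H(\ga_\ep)+\frac d2\ln\ep\Big|\le C,\qquad W_2^2(\ga_\ep,\ga_0)\ge\frac\ep C.
\end{equation}
If the Brenier map $\nabla f:\R^d\to\R^d$ is $L$-Lipschitz, then also $W_2^2(\ga_\ep,\ga_0)\le2LC\ep$.
\end{theorem*}

The third is \cite[Theorems 4.8 and 4.11]{MS}.

\begin{theorem*}[Theorem \ref{thm:twisted}]
Let $c$ be $\mathcal C^2$ and infinitesimally twisted, and let $\mu_0,\mu_1$ have compact support. There is $C>0$ such that \eqref{eq:rates} holds for $0<\ep\le1$ and for every optimal plan $\ga_0$.
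\end{theorem*}

In both cases \eqref{eq:rates} also gives $OT_\ep=OT_0-\frac d2\ep\ln\ep+O(\ep)$.

\subsection{Definitions and assumptions}

We identify an absolutely continuous measure with its density. For $\nu\in\Pc_2(\R^n)$ we set $H(\nu)=\int\nu\ln\nu$ if $\nu$ has a density, and $H(\nu)=+\infty$ otherwise. The second moment makes the negative part of $\nu\ln\nu$ integrable. We work under one of two assumptions.
\begin{itemize}
\item[\bf(Q)] $c(x,y)=\frac12|x-y|^2$, and $\mu_0,\mu_1\in\Pc_2(\R^d)$ have finite entropy.
\item[\bf(T)] $\Omega\subset\R^d$ is open and $c\in\mathcal C^2(\Omega\times\Omega)$ is \emph{infinitesimally twisted}, meaning that the matrix $\nabla^2_{xy}c$ is everywhere invertible. The marginals have finite entropy and compact support in $\Omega$.
\end{itemize}

The proofs rely on the following textbook facts. The first three are elementary properties of entropy (see for instance \cite{CoTh,Nutz}).
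\begin{itemize}
\item[(F1)] Gaussians minimize $H$ for a given covariance: for $\nu\in\Pc_2(\R^n)$ and $a\in\R^n$,
\[
H(\nu)\ge-\frac12\ln\det(2\pi e\Cov\nu)\ge-\frac n2\ln\Big(\frac{2\pi e}n\int|z-a|^2d\nu(z)\Big).
\]
\item[(F2)] $H$ is convex, and lower semicontinuous for $W_2$. If $\eta\in\Pc_2(\R^{2d})$ has first marginal $\nu$ and conditional laws $\eta^x$, then $H(\eta)=H(\nu)+\int H(\eta^x)\,d\nu(x)$.
\item[(F3)] Relative entropy is nonnegative and jointly convex, satisfies the analogous chain rule, and does not increase when both measures are pushed forward by the same map. For $\ga\in\Pi$ one has $H(\ga)=H(\ga\mid\mu_0\otimes\mu_1)+2H_m$.
\item[(F4)] Problem \eqref{eq:EOT} has a unique minimizer, and $\ga_\ep=\alpha(x)\beta(y)e^{-c(x,y)/\ep}\mu_0\otimes\mu_1$ for some Borel functions $\alpha,\beta$ with values in $(0,\infty)$ \cite{Csiszar,RT,Nutz}.
\item[(F5)] Under (Q), the plan $\ga_0$ is unique and is induced by a map $T=\nabla f$ with $f$ convex \cite{Brenier}. If $(X,Y)\sim\ga_0$, the entropy $h(t)$ of the law of $(1-t)X+tY$ is a convex function of $t\in[0,1]$ \cite{McCann}.
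\end{itemize}

\section{Exact asymptotics from the static problem}\label{sec:exact}

Assumption (Q) is in force throughout this section. Put
\begin{equation}\label{eq:ell}
\ell(\ep):=H_m-\frac d2\ln(2\pi e\ep),\qquad\text{so that}\qquad\int_0^\ep\ell(t)\,dt=\ep H_m-\frac d2\ep\ln(2\pi\ep).
\end{equation}
We want to show that $H(\ga_\ep)=\ell(\ep)+o(1)$. We will bound $H(\ga_\ep)$ from below by $\ell(\ep)-o(1)$, and its primitive $OT_\ep-OT_0$ from above by $\int_0^\ep\ell+o(\ep)$. Since $H(\ga_\ep)$ is monotone in $\ep$, these two one-sided bounds suffice.

\subsection{A lower bound on the entropy}

Let $\ga_\ep^x$ be the conditional law of $y$ given $x$ under $\ga_\ep$. Let $T_\ep(x)$ be its mean, and set $\sigma_\ep:=(T_\ep)_\#\mu_0$. By Jensen's inequality, $\sigma_\ep\in\Pc_2(\R^d)$.

The next proof uses the identity between the Hessian of an entropic potential and a conditional covariance, exploited in \cite{ChP}. Reading the determinant of such a covariance as a Jacobian is an idea from Klartag's work on the isotropic constant \cite{Klartag}.

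\begin{proposition}\label{prop:lower}
For every $\ep>0$,
\[
H(\ga_\ep)\ge\frac{H(\mu_0)+H(\sigma_\ep)}2-\frac d2\ln(2\pi e\ep).
\]
\end{proposition}

\begin{proof}
By (F4), there is a measure $m$ equivalent to $\mu_1$ such that, for $\mu_0$-a.e.\ $x$,
\[
\ga_\ep^x(dy)=e^{(x\cdot y-f_\ep(x))/\ep}\,m(dy),\qquad f_\ep(x):=\ep\ln\int e^{x\cdot y/\ep}\,dm(y)<\infty.
\]
The function $f_\ep$ is convex, and the boundary of a convex set is Lebesgue negligible. So $\mu_0$ is concentrated on the interior $O$ of $\{f_\ep<\infty\}$. On $O$ we may differentiate under the integral sign, which gives
\[
\nabla f_\ep(x)=T_\ep(x),\qquad \ep\nabla^2f_\ep(x)=\Cov\ga_\ep^x.
\]
This covariance is positive definite because $\ga_\ep^x$ has a density. As $O$ is convex, $T_\ep$ is a smooth diffeomorphism of $O$ onto its image, and therefore $\mu_0(x)=\sigma_\ep(T_\ep(x))\det\nabla^2f_\ep(x)$ a.e.\ on $O$. By (F1), for $\mu_0$-a.e.\ $x$,
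\[
H(\ga_\ep^x)+\frac d2\ln(2\pi e\ep)\ge-\frac12\ln\det\nabla^2f_\ep(x)=\frac12\ln\sigma_\ep(T_\ep(x))-\frac12\ln\mu_0(x).
\]
Integrate against $\mu_0$ and use $H(\ga_\ep)=H(\mu_0)+\int H(\ga_\ep^x)\,d\mu_0(x)$.
\end{proof}

\subsection{An upper bound on the value}

We build a competitor by following the Wasserstein geodesic in $N$ steps, adding Gaussian noise at the odd steps and removing it at the even ones. Its marginals are exact by construction, and the constant $H_m$ appears as the limit of an alternating sum of entropies.

Smoothing a geodesic by the heat flow is the idea behind the dynamic upper bounds of \cite{EMR,MTV}. Static competitors made of one noising step and one denoising step appear in \cite{Pal,PPT}. Here, repeating the two steps gives the sharp constant with no regularity of $T$.

\begin{proposition}\label{prop:upper}
As $\ep\to0$, we have $OT_\ep\le OT_0-\frac d2\ep\ln(2\pi\ep)+\ep H_m+o(\ep)$.
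\end{proposition}

\begin{proof}
Let $g_t$ be the Markov kernel $x\mapsto\mathcal N(x,tI_d)$. If the first marginal $\nu$ of $\eta\in\Pc_2(\R^{2d})$ has finite entropy, the formula for the Gaussian density gives
\begin{equation}\label{eq:heat}
H(\eta\mid\nu\otimes g_t)=H(\eta)-H(\nu)+\frac{(c,\eta)}t+\frac d2\ln(2\pi t).
\end{equation}
Fix an even integer $N\ge2$ and put $\tau=\ep/N$. Take $(X,Y)\sim\ga_0$ and an independent standard Gaussian vector $G$. For $0\le k\le N$ define
\[
X_k:=X+\frac kN(Y-X)+\mathbf 1_{\{k\text{ odd}\}}\sqrt\tau\,G.
\]
Let $\nu_k$ be the law of $X_k$ and $\eta_k$ the law of $(X_{k-1},X_k)$. Each $H(\nu_k)$ is finite, since $H(\nu_k)\le h(k/N)<\infty$ by (F2) and (F5).

Let $k^*$ be the even one of the indices $k-1$ and $k$. Given $X_{k^*}$, the law of the other variable is a mixture of Gaussians of covariance $\tau I_d$. Using (F2) for the entropy and a direct computation for the cost, we get
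\[
H(\eta_k)\le H(\nu_{k^*})-\frac d2\ln(2\pi e\tau),\qquad(c,\eta_k)=\frac{OT_0}{N^2}+\frac{d\tau}2.
\]
By \eqref{eq:heat}, it follows that
\[
H(\eta_k\mid\nu_{k-1}\otimes g_\tau)\le H(\nu_{k^*})-H(\nu_{k-1})+\frac{OT_0}{N\ep}.
\]

Now let $P$ be the law of the Markov chain whose consecutive pairs have laws $\eta_1,\dots,\eta_N$, and let $\ga\in\Pi$ be the joint law of its endpoints. Let $R$ be the law of the $N$-step chain with initial law $\mu_0$ and kernel $g_\tau$. The endpoints of $R$ have law $\mu_0\otimes g_\ep$, so (F3) gives
\[
H(\ga\mid\mu_0\otimes g_\ep)\le H(P\mid R)=\sum_{k=1}^NH(\eta_k\mid\nu_{k-1}\otimes g_\tau)\le\frac{OT_0}\ep+\sum_{k=1}^N(-1)^kH(\nu_k).
\]
Rewriting the left-hand side with \eqref{eq:heat}, we obtain
\begin{equation}\label{eq:alternating}
\frac{OT_\ep-OT_0}\ep+\frac d2\ln(2\pi\ep)\le\sum_{k=0}^N(-1)^kH(\nu_k).
\end{equation}

Let $\ep\to0$ with $N$ fixed. For even $k$ we have $H(\nu_k)=h(k/N)$, and for odd $k$ we have $\liminf H(\nu_k)\ge h(k/N)$ by (F2). So the upper limit of the left-hand side of \eqref{eq:alternating} is at most
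\[
\sum_{k=0}^N(-1)^kh\big(\tfrac kN\big)\le h(0)+h(1)-\tfrac12h\big(\tfrac1N\big)-\tfrac12h\big(1-\tfrac1N\big).
\]
Here we used the convexity of $h$ to bound each interior even term by the mean of its two neighbours. Since $h$ is lower semicontinuous, the upper limit of the right-hand side as $N\to\infty$ is at most $\frac12(h(0)+h(1))=H_m$.
\end{proof}

\subsection{Expansions of the entropy and of the cost}

\begin{theorem}\label{thm:exact}
Under (Q), expansion \eqref{eq:value} holds, and as $\ep\to0$
\[
H(\ga_\ep)=-\frac d2\ln(2\pi\ep)+H_m-\frac d2+o(1),\qquad (c,\ga_\ep)=OT_0+\frac d2\ep+o(\ep).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $H(\ga_\ep)\ge\ell(\ep)-o(1)$.} By (F3) and Proposition \ref{prop:upper},
\[
OT_0\le(c,\ga_\ep)\le OT_\ep-2\ep H_m\le OT_0+o(1).
\]
Thus $OT_\ep$ and $(c,\ga_\ep)$ tend to $OT_0$. The set $\Pi$ is compact for $W_2$ and $\ga_0$ is unique, so $\ga_\ep\to\ga_0$ in $W_2$. A conditional mean is the best predictor in $L^2$, so for every bounded continuous $S:\R^d\to\R^d$,
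\[
W_2^2(\sigma_\ep,\mu_1)\le\int|y-T_\ep(x)|^2d\ga_\ep\le\int|y-S(x)|^2d\ga_\ep\xrightarrow[\ep\to0]{}\int|T-S|^2d\mu_0.
\]
Such maps $S$ are dense in $L^2(\mu_0)$, hence $\sigma_\ep\to\mu_1$ in $W_2$. Then $\liminf H(\sigma_\ep)\ge H(\mu_1)$, and Proposition \ref{prop:lower} gives the claim.

\emph{Step 2: the value.} For $0<s<t$, using each of $\ga_s$ and $\ga_t$ as a competitor for the other gives
\begin{equation}\label{eq:slopes}
H(\ga_t)\le\frac{OT_t-OT_s}{t-s}\le H(\ga_s).
\end{equation}
So $t\mapsto H(\ga_t)$ is nonincreasing, and Riemann sums show that $OT_\ep-OT_s=\int_s^\ep H(\ga_t)\,dt$. Letting $s\to0$ and using Step 1, we find $OT_\ep-OT_0\ge\int_0^\ep\ell-o(\ep)$. In view of \eqref{eq:ell}, Proposition \ref{prop:upper} is the reverse inequality. Hence $OT_\ep-OT_0=\int_0^\ep\ell+o(\ep)$, which is \eqref{eq:value}.

\emph{Step 3: the two terms.} Fix $\theta\in(0,1)$. By \eqref{eq:slopes}, $H(\ga_\ep)$ lies between the slopes of $t\mapsto OT_t$ over $[\ep,\ep/\theta]$ and over $[\theta\ep,\ep]$. By Step 2, these slopes are the averages of $\ell$ over the two intervals, up to $o(1)$. Therefore
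\[
|H(\ga_\ep)-\ell(\ep)|\le\frac d2\ln\frac1\theta+o(1).
\]
Letting $\theta\to1$ gives $H(\ga_\ep)=\ell(\ep)+o(1)$. Finally,
\[
(c,\ga_\ep)-OT_0=OT_\ep-OT_0-\ep H(\ga_\ep)=\int_0^\ep\ell-\ep\ell(\ep)+o(\ep)=\frac d2\ep+o(\ep).\qedhere
\]
\end{proof}

\begin{remark}
The relation $\frac d{d\ep}OT_\ep=H(\ga_\ep)$ behind \eqref{eq:slopes} is used in \cite{CPT,MS}, and Step 3 is the classical monotone density argument. If \eqref{eq:value} is taken as known, as it is in \cite{MS}, then Step 3 alone proves the theorem. Everything before it in this section serves to prove \eqref{eq:value}.
\end{remark}

\section{Rates for the quadratic cost}\label{sec:rates}

We turn to the non-asymptotic bounds \eqref{eq:rates}. As in \cite{MS}, we compare an upper bound on $OT_\ep$ with a lower bound on $H(\ga_\ep)$ that comes from (F1). We obtain both from the same construction: cut a plan into cells and sample twice in the same cell. Only one property of the cost is needed. We isolate it so that Section \ref{sec:twisted} can use the same argument, and until Theorem \ref{thm:quadratic} we allow either (Q) or (T).

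\subsection{A resampling inequality}

Let $D:=\supp\mu_0\times\supp\mu_1$, and write $\Delta(\ga):=(c,\ga)-OT_0\ge0$ for $\ga\in\Pi$. The \emph{cross-difference} of two points $z=(x,y)$ and $z'=(x',y')$ is
\begin{equation}\label{eq:cross}
\chi(z,z'):=c(x,y)+c(x',y')-c(x,y')-c(x',y).
\end{equation}

\begin{definition}[Minty map]\label{def:minty}
A Borel map $u:D\to\R^d$ is a \emph{Minty map} with constants $K,M>0$ if, for all $z,z'\in D$, we have $|u(z)|\le M(1+|z|)$ and
\begin{equation}\label{eq:minty}
|z-z'|^2\le|u(z)-u(z')|^2+K\chi(z,z').
\end{equation}
\end{definition}

For the quadratic cost, $\chi(z,z')=-(x-x')\cdot(y-y')$. Then \eqref{eq:minty} is an identity for $u(x,y)=x+y$ and $K=2$, which is Minty's observation \cite{Minty}.

Suppose that a Minty map $u$ is given. In this section, $C$ denotes positive constants that depend only on $d$, $K$, $M$ and upper bounds for the second moments and the entropies of the marginals.

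Let $\ga\in\Pi$ and $0<r\le1$, and partition $\R^d$ into cubes $Q_j$ of side $r$. Take $Z=(X,Y)\sim\ga$. Let $J$ be the index of the cube that contains $u(Z)$ and put $p_j:=\mathbb P(J=j)$, discarding the indices with $p_j=0$. Let $Z'=(X',Y')$ be such that $Z$ and $Z'$ are independent and identically distributed given $J$. Finally, let $\ga'\in\Pi$ be the law of $(X,Y')$.

For $\ga=\ga_0$, this is a form of the block approximation of \cite{CDPS}, with cells chosen in Minty's coordinate as in \cite{EN}. The closest construction is the conditional Gaussian resampling of \cite[Proposition 4.1 and Appendix B]{PPT}, which bounds $OT_\ep$ from above under a cross-difference criterion. We resample an arbitrary plan and keep the term $|z-z'|^2$ of \eqref{eq:minty}, and this yields the lower bounds as well.

\begin{lemma}\label{lem:resampling}
With this notation,
\begin{gather}
\sum_jp_j\ln\frac1{p_j}\le-d\ln r+C,\label{eq:shannon}\\
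\E|Z-Z'|^2+2K\Delta(\ga')\le dr^2+2K\Delta(\ga).\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
The density equal to $p_j/r^d$ on $Q_j$ has second moment at most $2\E|u(Z)|^2+2d\le C$. By (F1), its entropy $\sum_jp_j\ln p_j-d\ln r$ is at least $-C$. This is \eqref{eq:shannon}.

Both $Z$ and $Z'$ have law $\ga$, and both $(X,Y')$ and $(X',Y)$ have law $\ga'$. Hence $\E\chi(Z,Z')=2\Delta(\ga)-2\Delta(\ga')$. Moreover $u(Z)$ and $u(Z')$ lie in the same cube, so $|u(Z)-u(Z')|^2\le dr^2$. Taking expectations in \eqref{eq:minty} gives \eqref{eq:key}.
\end{proof}

The two terms on the left of \eqref{eq:key} are nonnegative. The second one controls the value, and the first one controls the entropy.

\begin{proposition}\label{prop:bounds}
For $\ep,r\in(0,1]$ and every $\ga\in\Pi$,
\begin{gather}
\Delta(\ga_\ep)+\ep H(\ga_\ep)\le-\frac d2\ep\ln\ep+C\ep,\label{eq:up}\\
H(\ga_\ep)\ge-d\ln\Big(r+\frac{\Delta(\ga)+W_2^2(\ga,\ga_\ep)}r\Big)-C.\label{eq:low}
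\end{gather}
\end{proposition}

\begin{proof}
For \eqref{eq:up}, resample $\ga_0$ with cubes of side $\sqrt\ep$. By \eqref{eq:key}, $\Delta(\ga')\le d\ep/(2K)$. Let $\mu_0^j$ and $\mu_1^j$ be the laws of $X$ and $Y$ given $J=j$. Then
\[
\ga'=\sum_jp_j\,\mu_0^j\otimes\mu_1^j,\qquad\mu_0\otimes\mu_1=\sum_jp_j\,\mu_0\otimes\mu_1^j,\qquad p_j\mu_0^j\le\mu_0.
\]
Joint convexity and \eqref{eq:shannon} give
\[
H(\ga')-2H_m=H(\ga'\mid\mu_0\otimes\mu_1)\le\sum_jp_jH(\mu_0^j\mid\mu_0)\le\sum_jp_j\ln\frac1{p_j}\le-\frac d2\ln\ep+C.
\]
Using $\ga'$ as a competitor in \eqref{eq:EOT} proves \eqref{eq:up}.

For \eqref{eq:low}, resample $\ga$ with cubes of side $r$, and couple $Z$ with $V\sim\ga_\ep$ so that $\E|V-Z|^2=W_2^2(\ga,\ga_\ep)$. Put $z_j:=\E[Z\mid J=j]$. Since $2\E|Z-z_J|^2=\E|Z-Z'|^2$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:centres}
\E|V-z_J|^2\le2W_2^2(\ga,\ga_\ep)+dr^2+2K\Delta(\ga).
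\end{equation}
Let $\rho_j$ be the law of $V$ given $J=j$. We use $\ga_\ep\ge p_j\rho_j$, then (F1) in dimension $2d$ with $a=z_j$, and then Jensen's inequality:
\[
H(\ga_\ep)=\sum_jp_j\int\rho_j\ln\ga_\ep\ge\sum_jp_j\big(\ln p_j+H(\rho_j)\big)\ge\sum_jp_j\ln p_j-d\ln\Big(\frac{\pi e}d\,\E|V-z_J|^2\Big).
\]
Inserting \eqref{eq:shannon} and \eqref{eq:centres} proves \eqref{eq:low}.
\end{proof}

\subsection{Rates of convergence}

\begin{proposition}\label{prop:rates}
If a Minty map exists, then \eqref{eq:rates} holds for $0<\ep\le1$ and every optimal plan $\ga_0$.
\end{proposition}

\begin{proof}
Put $s:=\Delta(\ga_\ep)/\ep\ge0$ and $q:=H(\ga_\ep)+\frac d2\ln\ep$. Apply Proposition \ref{prop:bounds} with $r=\theta\sqrt\ep$ and call its constant $C_0$. For all $\theta\in(0,1]$ and $\ga\in\Pi$,
\begin{equation}\label{eq:sandwich}
-d\ln\Big(\theta+\frac{\Delta(\ga)+W_2^2(\ga,\ga_\ep)}{\theta\ep}\Big)-C_0\le q\le C_0-s.
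\end{equation}
With $\theta=1$ and $\ga=\ga_\ep$ we get $s-d\ln(1+s)\le2C_0$. Hence $s\le C$, and then $|q|\le C$ by \eqref{eq:sandwich}.

Next take $\theta=\frac12e^{-2C_0/d}$. Since $s\ge0$, the argument of the logarithm in \eqref{eq:sandwich} is at least $2\theta$. This means that
\[
\Delta(\ga)+W_2^2(\ga,\ga_\ep)\ge\theta^2\ep\qquad\text{for every }\ga\in\Pi.
\]
The choices $\ga=\ga_\ep$ and $\ga=\ga_0$ give the two lower bounds in \eqref{eq:rates}.
\end{proof}

\begin{theorem}\label{thm:quadratic}
Under (Q), the bounds \eqref{eq:rates} hold for $0<\ep\le1$, with $C$ depending only on $d$ and on upper bounds for the second moments and the entropies of the marginals. If the Brenier map $\nabla f:\R^d\to\R^d$ is $L$-Lipschitz, then also $W_2^2(\ga_\ep,\ga_0)\le2LC\ep$.
\end{theorem}

\begin{proof}
The first claim is Proposition \ref{prop:rates} for $u(x,y)=x+y$, with $K=2$ and $M=\sqrt2$.

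For the second claim we keep the known argument (\cite[Lemma 3.8]{MS} and \cite[Proposition 4.5]{CPT}, after \cite{Berman,LN}), which we include for completeness. Let $f^*$ be the Legendre transform of $f$. For all $x,y,v\in\R^d$,
\[
f^*(y)\ge(x+v)\cdot y-f(x+v)\ge x\cdot y-f(x)+v\cdot(y-\nabla f(x))-\frac L2|v|^2.
\]
With $v=(y-\nabla f(x))/L$ this reads
\[
|y-\nabla f(x)|^2\le2L\,E(x,y),\qquad E(x,y):=f(x)+f^*(y)-x\cdot y.
\]
The function $E$ vanishes $\ga_0$-a.e.\ and $f$ has at most quadratic growth, so $f\in L^1(\mu_0)$ and $f^*\in L^1(\mu_1)$. Thus $E-c$ has the same integral against every plan in $\Pi$, and $\int E\,d\ga_\ep=\Delta(\ga_\ep)$. The map $(x,y)\mapsto(x,\nabla f(x))$ sends $\ga_\ep$ to $\ga_0$, whence
\[
W_2^2(\ga_\ep,\ga_0)\le\int|y-\nabla f(x)|^2d\ga_\ep\le2L\Delta(\ga_\ep)\le2LC\ep.\qedhere
\]
\end{proof}

\section{Rates for infinitesimally twisted costs}\label{sec:twisted}

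We now assume (T). By Proposition \ref{prop:rates}, it remains only to find a Minty map. Locally, one is provided by the computation of McCann, Pass and Warren \cite{MPW} (see also \cite[Lemma 4.2]{CPT}), which we redo below. Definition \ref{def:minty} does not ask for continuity, so we can glue the local maps by moving their images far apart.

\begin{lemma}\label{lem:twist}
Under (T), there is a bounded Minty map.
\end{lemma}

\begin{proof}
The matrix $\nabla^2_{xy}c$ is continuous and invertible, and $D$ is compact. So we can cover $D$ by finitely many products of open balls $U_1,\dots,U_n\subset\Omega\times\Omega$ such that, with $-A_i$ the value of $\nabla^2_{xy}c$ at the centre of $U_i$,
\[
\|(\nabla^2_{xy}c)A_i^{-1}+I_d\|_{op}\le\tfrac12\quad\text{on }U_i.
\]
For $z,z'\in U_i$, put $a=x-x'$ and $b=A_i(y-y')$. Then
\[
\chi(z,z')=\int_0^1\!\!\int_0^1a\cdot\nabla^2_{xy}c\big(x'+s(x-x'),\,y'+t(y-y')\big)A_i^{-1}b\;ds\,dt\ge-a\cdot b-\tfrac12|a||b|.
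\]
Choose $\lambda>0$ with $\lambda^2\ge2\max(1,\|A_i^{-1}\|_{op}^2)$ for all $i$. We obtain
\[
|a+b|^2+2\chi(z,z')\ge|a|^2+|b|^2-|a||b|\ge\tfrac12(|a|^2+|b|^2)\ge\lambda^{-2}|z-z'|^2.
\]
So $u_i(x,y):=\lambda(x+A_iy)$ satisfies \eqref{eq:minty} on $U_i$ with $K=2\lambda^2$.

For $z\in D$, let $i(z)$ be the first index with $z\in U_i$. Given $w\in\R^d$, define the bounded Borel map
\[
u(z):=u_{i(z)}(z)+i(z)\,w.
\]
If $i(z)=i(z')$, then \eqref{eq:minty} holds by the above. Otherwise $|u(z)-u(z')|\ge|w|-2\max_i\sup_D|u_i|$, while $|z-z'|^2-K\chi(z,z')$ is bounded on $D\times D$. For $|w|$ large enough, \eqref{eq:minty} therefore holds in this case too.
\end{proof}

\begin{theorem}\label{thm:twisted}
Under (T), there is $C>0$ such that, for $0<\ep\le1$ and every optimal plan $\ga_0$,
\[
\frac\ep C\le(c,\ga_\ep)-OT_0\le C\ep,\qquad \Big|H(\ga_\ep)+\frac d2\ln\ep\Big|\le C,\qquad W_2^2(\ga_\ep,\ga_0)\ge\frac\ep C.
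\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:rates} to the map of Lemma \ref{lem:twist}.
\end{proof}

\end{document}
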